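# ESTIMATING CORRELATION FROM ONE DAY'S HIGHS AND LOWS OF MANY PORTFOLIOS

Claude

*Autonomous unpublished manuscript*

Range-based estimators of covariance use the daily highs and lows of linear combinations of log prices whenever these can be had. This paper asks how much a *single* day of such data can reveal. We take two driftless correlated Brownian log prices, monitored continuously and without error, and $m$ combinations in equally spaced directions. As $m\to\infty$, the experiment is locally asymptotically normal, and an explicit estimator of the correlation attains the optimal rate $m^{-1/2}$ with the optimal constant. For uncorrelated assets of equal volatility, three combinations are asymptotically worth two days of closing prices. The overall level of volatility, however, cannot be estimated consistently even from all combinations. The efficiency result rests on an exact formula for the joint law of the highs, in which a Dirichlet distribution appears.

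**1. Introduction.** It has been known since Parkinson (1980) and Garman and Klass (1980) that the day's high and low sharpen an estimate of volatility. To do the same for a covariance, one would like the high and low of a linear combination of the two log prices, which we shall call a portfolio. Polarization then reduces the problem to a univariate one. In currency markets the cross rate supplies such a portfolio, as Brunetti and Lildholdt (2002) and Brandt and Diebold (2006) observed; Bannouh, van Dijk and Martens (2009) apply polarization within the day. Rogers and Zhou (2008) point out that daily equity data contain no such portfolio. They construct an estimator from the two assets' own highs and lows, and Simsek (2025) takes up this approach for spot covariances.

All of these studies use a fixed small number of portfolios. What is the missing information actually worth? The question we address is "If we were given the high and low of as many portfolios as we liked, but for one day only, how well could we estimate the covariance matrix?" Polarization suggests that the gain soon levels off, because the ranges of neighboring portfolios are almost perfectly correlated. This intuition is right for the overall volatility and wrong for the correlation, about which the information grows linearly with the number of portfolios.

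The highs of all portfolios form the support function of the convex hull of the path. Majumdar, Comtet and Randon-Furling (2010) survey its mean values. Rogers and Shepp (2006) found the correlation of two highs, which Wade and Xu (2015) used to study the variance of the perimeter. Closest to our subject is the work on the fine structure of the boundary by Cranston, Hsu and March (1989), Burdzy and San Martin (1989) and Mountford (1992). Mountford found the exact upper function for the boundary near its lowest point. His constant changes under linear maps, so the bare fact that the hull determines the correlation could also be extracted from his theorem. We know of no earlier result on rates or efficiency in this problem.

In Section 2 we define the estimator and state the main results. In Section 3 we compute the joint law of any number of highs, together with the places where they are attained. Section 4 uses this law to expand the likelihood.

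**2. Estimating correlation.** Let $X$ be a driftless planar Brownian motion with $X(0)=0$ and nonsingular covariance matrix $\Sigma$. We write

$$\Sigma=\sigma^2\Sigma_\vartheta,\qquad \Sigma_\vartheta=\frac1{\sqrt{1-\rho^2}}\begin{pmatrix}e^{\eta}&\rho\\ \rho&e^{-\eta}\end{pmatrix},\qquad \vartheta=(\rho,\eta).$$

Thus $\rho$ is the correlation, $e^\eta$ is the ratio of the volatilities, and $\det\Sigma_\vartheta=1$. Put $n=2m$, $u(\theta)=(\cos\theta,\sin\theta)^T$, $\theta_j=2\pi j/n$ and $u_j=u(\theta_j)$, with indices read modulo $n$. The data are

$$H_j=\max_{0\le t\le1}u_j\cdot X(t)\quad(j=1,\dots,n),\qquad S=X(1).$$

The low of portfolio $j$ is $-H_{j+m}$. Let $K$ be the convex hull of the path, and let $K_n=\{x:u_j\cdot x\le H_j\text{ for all }j\}$ be the circumscribed polygon. Its $j$th side has length $e^{-A_j}$, where

$$A_j=-\log\frac{H_{j-1}+H_{j+1}-2H_j\cos(2\pi/n)}{\sin(2\pi/n)}.$$

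A preliminary estimator of $\Sigma_\vartheta$ is

$$\tilde\Sigma=\frac8{n^2}\sum_jA_j\,(4u_ju_j^T-\mathrm{Id}).\tag{1}$$

Let $\tilde\vartheta$ consist of its correlation and log volatility ratio, with $\tilde\vartheta=0$ if $\tilde\Sigma$ is not positive definite. To improve on it, define

$$\lambda(\theta)=\frac1{u(\theta)^T\Sigma_\vartheta u(\theta)},\qquad \kappa=\nabla_\vartheta\log\lambda,\qquad \mathcal I(\vartheta)=\frac1{3\pi}\int_0^{2\pi}\kappa\kappa^T\,d\theta.$$

The matrix $\mathcal I$ is positive definite. Write $\lambda_j,\kappa_j$ for the values at $\theta_j$, and set

$$M_j=\max(A_j,A_{j+1}),\qquad N_j=\mathbf 1\{|A_j-A_{j+1}|\le n^{1/4}\},$$

$$\ell_n(\vartheta)=\sum_j\Big[(1-N_j)\log\lambda_j-\frac{4\lambda_jM_j}{n}\Big],\qquad \hat\vartheta=\tilde\vartheta+\big(n\mathcal I(\tilde\vartheta)\big)^{-1}\nabla\ell_n(\tilde\vartheta).\tag{2}$$

THEOREM 1. *Fix $\sigma>0$ and $\vartheta\in(-1,1)\times\mathbb R$, and let $P^n_\vartheta$ be the law of the data. Under $P^n_\vartheta$, as $n\to\infty$, the vector $Z_n=n^{-1/2}\nabla\ell_n(\vartheta)$ converges in law to $N(0,\mathcal I(\vartheta))$. Whenever $a_n\to a$,*

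$$\log\frac{dP^n_{\vartheta+a_n/\sqrt n}}{dP^n_\vartheta}=a\cdot Z_n-\tfrac12\,a\cdot\mathcal I(\vartheta)a+o_P(1).$$

*Moreover, $\sqrt n(\hat\vartheta-\vartheta)=\mathcal I(\vartheta)^{-1}Z_n+o_P(1)$.*

REMARK. (i) By the local asymptotic minimax theorem [van der Vaart (1998), Chapter 8], $\hat\vartheta$ is efficient among all estimators based on these data. It does not use $\sigma$, and knowing $\sigma$ would not help.

(ii) At $\eta=0$ the matrix $\mathcal I$ is diagonal, and integration gives

$$\sqrt m\,(\hat\rho-\rho)\Rightarrow N\Big(0,\ \tfrac34(1-\rho^2)^2\big(1+\sqrt{1-\rho^2}\big)\Big).$$

The sample correlation of $N$ daily returns has asymptotic variance $(1-\rho^2)^2/N$. At $\rho=0$, therefore, $m$ portfolios are worth $2m/3$ days.

(iii) The proof shows that $A_j$ behaves like $\frac n4(u_j^T\Sigma_\vartheta u_j)\min(e_{j-1},e_j)$, with independent standard exponentials $e_j$. So (1) is still polarization, applied to the *logarithms of the second differences* of the highs. One $e_j$ in three exceeds both its neighbors and is censored, which costs one third of the information.

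The factor $\sigma$ behaves quite differently, whatever the number of assets.

THEOREM 2. *For driftless Brownian motion on $[0,1]$ in $\mathbb R^d$, $d\ge2$, the laws of $(K,S)$ under two nonsingular covariance matrices are equivalent if the matrices are proportional, and mutually singular otherwise. In particular, $\sigma$ cannot be estimated consistently from $(K,S)$.*

PROOF OF THEOREM 2. Quadratic forms that are not proportional fail to be proportional on some plane, so singularity follows from Theorem 1. We prove equivalence directly, since the proof of Theorem 1 uses it.

By scaling, it suffices to compare two durations $t,t'$ with the same covariance. At each fixed time the path is almost surely interior to $K$. The closed set of times spent on $\partial K$ is therefore Lebesgue null. Hence there are finitely many disjoint closed intervals in $(0,t)$, with rational ends and total length exceeding $(t-t')^+$, on which the path is interior to $K$. Let $Y$ be the list of the remaining pieces of path. Its convex hull $K(Y)$ equals $K$.

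Suppose that $(K,S)\in F$ has positive probability for duration $t$. Then, for some fixed family of intervals, the following event has positive probability: $(K(Y),S)\in F$, and all the cut points are interior to $K(Y)$. Alter the lengths of the intervals so that the total duration becomes $t'$. The law of $Y$ changes to an equivalent one, because the increments across the intervals have positive densities. Given $Y$ in the event, the connecting bridges stay in $K(Y)$ with positive probability. So $(K,S)\in F$ has positive probability for duration $t'$. □

**3. The joint law of the highs.** In this section $B$ is a standard planar Brownian motion on $[0,1]$, and $S$ is its end point. Take $n\ge3$ directions in counterclockwise order, with angle $\pi\beta_l$ between directions $l$ and $l+1$, where $0<\beta_l<1$ and $\sum\beta_l=2$. The highs $h_j$ in these directions define a circumscribed polygon $\Omega$.

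Each high is attained at a unique time, and the hull has no corners [Cranston, Hsu and March (1989)]. So the path touches side $j$ at a single point $x_j$, interior to that side. Let $\omega$ be the order in which these points are visited.

Let $\Phi$ map $\Omega$ conformally onto the unit disc, with $\Phi(0)=0$ and $\Phi'(0)=1/r_0>0$. Put $z_j=\Phi(x_j)$ and $\zeta=\Phi(S)$, and let $w_l$ be the image of the corner between sides $l$ and $l+1$. The points $z_1,w_1,\dots,z_n,w_n$ lie in this order on the circle, and the Schwarz–Christoffel formula reads

$$|\Phi'(x)|=r_0^{-1}\prod_l|\Phi(x)-w_l|^{\beta_l}.\tag{3}$$

We call $(z,w,\omega)$, taken modulo rotation, the *shape*, and we define

$$Q=\prod_{i<n}|z_{\omega(i+1)}-z_{\omega(i)}|^{-2},\qquad R_l=\frac{\prod_j|z_j-w_l|}{\prod_{k\ne l}|w_k-w_l|}.$$

THEOREM 3. *The measure $\tilde P=2|\Phi'(S)|^2P$ is a probability. Under $\tilde P$ the shape has density*

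$$c_n\,Q\prod_l\frac{R_l^{\beta_l}}{\Gamma(\beta_l)}\tag{4}$$

*with respect to Lebesgue measure on the angles and counting measure on $\omega$, where $c_n$ depends only on $n$. Under $\tilde P$ the vector $(R_l/\sum_kR_k)_l$ has the Dirichlet$(\beta_1,\dots,\beta_n)$ distribution.*

REMARK. The $R_l$ are the moduli of the residues of a rational function with interlacing zeros and poles. Dirichlet residues of this kind are familiar from Anderson's (1991) proof of the Selberg integral.

PROOF OF THEOREM 3. *Total mass.* For $t\ge1$, let $\Phi_t$ be the map belonging to the path up to time $t$, and put $G_t=-\log|\Phi_t(B_t)|$. Let $g$ vanish near $0$, with $g''$ a smooth probability density of compact support in $(0,\infty)$. Consider

$$\Psi_t=\log|B_t|+g(G_t).$$

While $G_t>0$ the polygon does not move, and $\Psi_t$ is a smooth function of $B_t$. While $G_t$ is small, $\Psi_t=\log|B_t|$. Applying Itô's formula alternately in these two overlapping regimes, we find that

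$$\Psi_t-\frac12\int_1^tg''(G_s)e^{2G_s}|\Phi_s'(B_s)|^2\,ds$$

is a local martingale.

The difference $\Psi_t-\log|B_t/\Phi_t(B_t)|$ is bounded. By the maximum principle, $|x/\Phi_t(x)|$ lies between the least and greatest distances from $0$ to the boundary of the polygon. These distances increase with $t$ and have integrable logarithms, so we may take expectations at $t=e^2$. Scaling gives $E(\Psi_{e^2}-\Psi_1)=1$, and hence

$$E\big[g''(G_1)e^{2G_1}|\Phi'(S)|^2\big]=1=\int_0^\infty g''.$$

By linearity and monotone convergence we may replace $g''(x)$ by $e^{-2x}$ in the two outer expressions. Thus $E|\Phi'(S)|^2=1/2$.

*The contact points.* Let $\mu=\int_0^\infty P_t\,dt$, where $P_t$ is Wiener measure with duration $t$. We use the decomposition at the maximum [Denisov (1984)]. For a single direction, it says that the time and place of the maximum have intensity $2\,d\tau\,dx$, and that the pieces of path on either side follow the half-plane excursion measure from $x$. The entrance density of that measure is one half of the normal derivative at $x$ of the killed heat kernel.

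Apply this on each of $n$ rational time intervals that separate the $n$ maxima. These maxima are global precisely when the path stays in $\Omega$, which replaces the half-plane kernels by those of $\Omega$. The Chapman–Kolmogorov equation then removes the separating times. Integrating over all durations, we find that $(x_1,\dots,x_n,S,\omega)$ has $\mu$-density

$$2^n\,p(0,x_{\omega(1)})\prod_{i<n}k(x_{\omega(i)},x_{\omega(i+1)})\;p(S,x_{\omega(n)}).$$

Here $p$ is the Poisson kernel of $\Omega$ and $k$ is half its normal derivative. By conformal covariance, the density is a constant depending only on $n$, times

$$Q\,\frac{1-|\zeta|^2}{|z_{\omega(n)}-\zeta|^2}\prod_j|\Phi'(x_j)|^2.\tag{5}$$

If we multiply by $|\Phi'(S)|^2$ and integrate over $S$, the middle factor becomes a constant.

*Change of variables.* Let $F$ map the upper half-plane onto $\Omega$, with the corners at $0=a_1<\dots<a_{n-1}$ and $\infty$. Since $\beta_n\neq1$, we can dilate the half-plane so that $|F'(\xi)|=\prod_{l<n}|\xi-a_l|^{-\beta_l}$. Define $b$ and $\xi_j$ by $F(b)=0$ and $F(\xi_j)=x_j$.

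The determinant formula of Varchenko (1990) states that, for positive $\alpha_1,\dots,\alpha_{n-1}$,

$$\det\Big(\frac{\partial}{\partial a_k}\int_{a_{j-1}}^{a_j}\prod_l|\xi-a_l|^{\alpha_l}d\xi\Big)_{j,k=2}^{n-1}=\pm\frac{\prod_l\Gamma(1+\alpha_l)}{\Gamma(1+\sum_l\alpha_l)}\prod_{k<l}|a_k-a_l|^{\alpha_k+\alpha_l}.$$

It continues analytically to $\alpha_l=-\beta_l$, where it gives the Jacobian of the lengths of sides $2,\dots,n-1$. Those lengths and the position of the first corner determine $h$, with Jacobian $\prod_{l<n}\sin\pi\beta_l$. The position of that corner has Jacobian $|F'(b)|^2$ with respect to $b$. The reflection formula for $\Gamma$ now yields

$$dh=\frac{\pi^{n-1}(1-\beta_n)}{\prod_{l\le n}\Gamma(\beta_l)}\,|F'(b)|^2\prod_{k<l<n}|a_k-a_l|^{-\beta_k-\beta_l}\,da\,d^2b.$$

Write $y=\operatorname{Im}b$, and let $\psi_j,\varphi_l$ be the angles of $z_j,w_l$ measured from $w_n$. The Möbius map from the half-plane to the disc gives

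$$|\Phi'(x_j)|^2\,d^2x_j=\frac{|z_j-w_n|^2}{2y|F'(\xi_j)|}\,d\psi_j\,dh_j,\qquad da\,d^2b=y^{n-1}dy\prod_{l<n}\frac{2\,d\varphi_l}{|w_l-w_n|^2},$$

$$\frac{\prod_j|\xi_j-a_l|}{|b-a_l|^2\prod_{k\ne l,n}|a_k-a_l|}=\frac{R_l}{R_n}.$$

Also, $r_0$ is $y^{\beta_n-1}$ times a function of the shape, so $(1-\beta_n)\,dy/y=dr_0/r_0$ as measures. Multiply these factors and use $R_n^2\prod_{l<n}(R_l/R_n)^{\beta_l}=\prod_{l\le n}R_l^{\beta_l}$. The result is that, under $|\Phi'(S)|^2\mu$, the pair ($r_0$, shape) is distributed as the product of $dr_0/r_0$ and (4). On the other hand, Brownian scaling shows that its distribution is

$$\frac{dr_0}{r_0}\otimes(\text{law of the shape under }\tilde P).\tag{6}$$

This proves (4).

Finally, (4) has mass one for every admissible $\beta$. For small $s_l$ with $\sum s_l=0$, it follows that

$$\tilde E\prod_lR_l^{s_l}=\prod_l\frac{\Gamma(\beta_l+s_l)}{\Gamma(\beta_l)}.$$

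So the ratios of the $R_l$ have the law of the ratios of independent Gamma$(\beta_l)$ variables. □

**4. The likelihood.** We return to the setting of Section 2. We first work with $\mu_\vartheta=\int_0^\infty P_{t\Sigma_\vartheta}\,dt$, where $P_\Sigma$ is the law of $X$ on $[0,1]$. At the end we shall pass to a fixed $\sigma$.

Fix $\varepsilon>0$. Let $\mathcal A$ be the event that $K_n$ contains the discs of radius $\varepsilon$ about $0$ and $S$, and lies in the disc of radius $1/\varepsilon$ about $0$. This event depends only on the data. Let $\nu$ be the restriction of $\mu_\vartheta$ to $\mathcal A$. Its mass is bounded, because $P_{t\Sigma_\vartheta}(\mathcal A)\le Ce^{-ct}$. Throughout, $n$ is large and $L=\log n$. Constants may depend on $\varepsilon$, but are uniform for $\vartheta$ in a compact set.

We apply Section 3 to $B=\Sigma_\vartheta^{-1/2}X$. The angle of $\Sigma_\vartheta^{1/2}u(\theta)$ has derivative $\lambda(\theta)$, so

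$$\beta_l=\frac1\pi\int_{\theta_l}^{\theta_{l+1}}\lambda\,d\theta=\frac{2\lambda_l}n+O(n^{-2}),\qquad \nabla\beta_l=\beta_l\kappa_l+O(n^{-2}).\tag{7}$$

On $\mathcal A$ the convex domain $\Omega$ lies between two fixed discs, so $\Phi^{-1}$ is uniformly Hölder continuous. Also, $r_0$, $1-|\zeta|$ and the value of $|\Phi'|$ at the end point are bounded above and away from zero. By (6), *the law of the shape under $\nu$ is at most $C$ times its law under $\tilde P$.*

Call the arc from $z_l$ to $z_{l+1}$ *gap* $l$, and write its length as $g_l=2\pi e^{-T_l}$.

LEMMA 1. *On an extension of the space there are variables $e_1,\dots,e_n$ whose joint law under $\nu$ is at most $C$ times that of independent standard exponentials. There is also an event $\mathcal G$, depending only on $(z,w,e)$, with $\nu(\mathcal G^c)\le n^{-10}$, on which:*

(a) *for every $k$, any $k$ consecutive gaps include one with $T_l\le CnL/k$;*

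(b) *each $w_l$ is at distance at least $n^{-C}g_l$ from $z_l$ and $z_{l+1}$;*

(c) *$T_l=e_l/(2\beta_l)+O(L^3)$ for every $l$;*

(d) *$G(s):=\#\{l:T_l\le s\}\le Cs$ for all $s\ge L^3$.*

PROOF. (a) We use the usual estimate for cone points; compare Evans (1985). Fix a wedge of angle $\pi-\alpha$, with $\alpha\le\pi/3$, and put $p=\pi/(\pi-\alpha)$. Brownian motion started within $r'$ of the apex stays in the wedge for time $t$ with probability at most $C(r'/\sqrt t)^p$ [see Spitzer (1958)].

Consider the event that a path of duration one lies in a translate of the wedge and comes within $r$ of the apex. Divide $[0,1]$ into $\lceil r^{-2}\rceil$ equal intervals. Outside probability $Cr$, the oscillation on each is at most $r'=Cr\sqrt{\log(1/r)}$. Applying the survival bound forward and backward from each interior grid time $t_i$, we see that the event has probability at most

$$Cr+C\sum_i\frac{r'^{\,2p}}{(t_i(1-t_i))^{p/2}}\le Cr^{2\alpha/\pi}\log^2(1/r).$$

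Under $\nu$, the values $t\le r$ contribute at most $r$. For $t>r$ we use scaling and the Cauchy–Schwarz inequality. The $\nu$-measure of the event is thus at most $Cr^{\alpha/2\pi}\log(1/r)$.

It suffices to treat $k\le cn$, so that the angle $\alpha$ between directions $j$ and $j+k$ lies between $c'k/n$ and $\pi/3$. Suppose that all $k$ intervening gaps have $T_l>C_1nL/k$. By Hölder continuity, $|x_j-x_{j+k}|\le r=\exp(-cC_1nL/k)$. The two support lines meet at an obtuse angle, hence within $r$ of $x_j$. The preceding bound, summed over $j$ and $k$, proves (a) when $C_1$ is large.

Give $w_l$ the mass $\beta_l$. An arc containing $k+1$ of the $w_l$ contains $k-1$ whole gaps. So (a), which concerns only $z$, implies that

$$\text{an arc of length }e^{-s},\ s\ge1,\text{ carries mass at most }C(L/s+1/n).\tag{8}$$

(b) By (4), the conditional density of $w_l$ under $\tilde P$, given the rest of the shape, is proportional to $R_l^{\beta_l}\prod_{k\ne l}|w_l-w_k|^{-\beta_k}$. Assume (a). We compare a position $w$ at arc distance $xg_l$ from $z_l$, where $x\le1/3$, with a position $w'$ in the middle third of the gap.

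The angular derivative of $\log R_l$ is an alternating sum of a monotone sequence of cotangents. It is at least its last term, which is at least $-3/g_l$ between $w$ and $w'$. So $R_l(w)\le e^3R_l(w')$.

Next, $|w'-w_k|/|w-w_k|$ is always at most $C/x$, and is at most $2n^{C}$ unless $|w-w_k|<n^{-C}$. By (8), the exceptional $w_k$ have total mass at most $1/2$ if $C$ is large. The ratio of the two densities is therefore at most $n^{C'}x^{-1/2}$. Integrating over small $x$, and treating the other end likewise, proves (b).

(c) The residues at the $w_l$ of the form $\prod_j(z-z_j)\prod_k(z-w_k)^{-1}\,dz/z$ have moduli $R_l$. By interlacing they have a common argument. The residues at $0$ and $\infty$ have modulus one, so $\sum R_l\le2$.

Fix $l$. Let $z_k^+$ be the end of gap $k$ farther from $w_l$, and let $z_*$ be the farthest of all the $z_j$. Then

$$\log R_l=\log\frac{|z_l-w_l|\,|z_{l+1}-w_l|}{|z_*-w_l|}+\sum_{k\ne l}\log\frac{|z_k^+-w_l|}{|w_k-w_l|}.\tag{9}$$

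By (a), $|z_*-w_l|\ge n^{-C}$. By (b), the first term is then $-2T_l+O(L)$, and each summand is $O(L)$. All summands are nonnegative, except possibly that of the gap containing $-w_l$. Hence $\log R_l\ge-2T_l-CL$, and in particular $\sum R_l\ge n^{-C}$.

A Gamma$(\beta_l)$ variable is the product of independent variables $\exp(-e_l/\beta_l)$ and Gamma$(1+\beta_l)$. So Theorem 3 lets us draw $e$, conditionally on $(z,w)$, in such a way that the $e_l$ are independent standard exponentials under $\tilde P$ and

$$-\log R_l=e_l/\beta_l+O(L)\quad\text{for all }l,$$

whenever (a) and (b) hold, outside probability $n^{-20}$. In particular, $e_k\le C(T_k+L)/n$.

It remains to bound the sum in (9) from above. Its $k$th term is at most $g_k/|w_k-w_l|$, so the terms with $g_k\le|w_k-w_l|/n$ total at most one. Take any other $k$, at cyclic distance $i\ge2$ from $l$. By (a), $|w_k-w_l|\ge\exp(-CnL/i)$. Hence $T_k\le CnL/i$, and so $e_k\le CL/i$. By Chernoff's bound, outside probability $n^{-20}$ there are at most $CL^2$ such $k$ for each $l$. The sum is therefore $O(L^3)$.

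(d) By (c), $G(s)\le\#\{l:e_l\le Cs/n\}$. Apply Chernoff's bound at each integer $s\le n$. □

We shall be able to ignore $\mathcal G^c$. Put $\Lambda=\max_{j,l}\log(4/|z_j-w_l|)$. The proofs of (a) and (b), with any $y\ge L$ in place of $L$, give $\nu(\Lambda>Cny)\le e^{-y}$. By the Cauchy–Schwarz inequality,

$$\int_{\mathcal G^c}n\Lambda\,d\nu\to0.\tag{10}$$

Next, let $U(z)=\sum_l\beta_l\log(4/|z-w_l|)\geq0$. Integrating (8) over $s$ gives, on $\mathcal G$,

$$U(z)\le CL^2+\frac Cn\log\frac4{\min_l|z-w_l|}.\tag{11}$$

By (a) and (b), the points $z_j,w_l$ are at least $e^{-CnL}$ apart. So $U$ is $O(L^2)$ at each $z_j$, and on average over any arc of length at least $e^{-CnL}$.

By (3), the length of side $j$ is comparable to the integral of $e^U$ over the arc from $w_{j-1}$ to $w_j$. Writing $|w_{j-1}w_j|$ for the length of that arc, we obtain from (11) and (b) that, on $\mathcal G$,

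$$A_j=-\log|w_{j-1}w_j|+O(L^2)=\min(T_{j-1},T_j)+O(L^2).\tag{12}$$

Everywhere on $\mathcal A$, both $|A_j|$ and $T_j$ are at most $C\Lambda$.

Now enlarge the data by the contact points of $X$ and their order $\omega$. Since $\det\Sigma_\vartheta=1$, the enlarged data have $\mu_\vartheta$-density proportional to (5), computed for the polygon $\Sigma_\vartheta^{-1/2}K_n$. Let $\mathcal S$ be the gradient in $\vartheta$ of the logarithm of this density.

LEMMA 2. $\displaystyle\int\Big|\mathcal S-\sum_l\kappa_l(1-2\beta_lT_l)\Big|\,d\nu=O(L^C).$

PROOF. *Differentiating the map.* Hold the enlarged data fixed. The Jacobian in Section 3 does not vanish, so the parameters of $\Phi$ depend smoothly on $\vartheta$. Each point of $K_n$ has an image in the closed disc which moves with $\vartheta$. For two such images, put $D(z,z')=\nabla\log|z-z'|$.

Changing $\vartheta$ to $\vartheta'$ moves the images by a $q$-quasiconformal self-map $f$ of the disc which fixes $0$, with $q=1+O(|\vartheta'-\vartheta|)$. Mori's inequality, in the form given by Qiu (1997), states that $|f(z)-f(z')|\le46^{1-1/q}|z-z'|^{1/q}$. Hence

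$$|D(z,z')|\le C\log(4/|z-z'|).\tag{13}$$

Let $v(z)$ be the gradient in $\vartheta$ of the angle of a boundary image $z$, and let $v'$ be its angular derivative. Then

$$D(e^{i\psi},e^{i\varphi})=\tfrac12\big(v(e^{i\psi})-v(e^{i\varphi})\big)\cot\tfrac12(\psi-\varphi),\tag{14}$$

so $v$ is continuous by (13). The map $\Sigma_\vartheta^{-1/2}$ multiplies lengths on side $j$ by $\lambda_j^{-1/2}$. On the image of that side, therefore,

$$v'(z)=\nabla\log|\Phi'|-\tfrac12\kappa_j=-\nabla\log r_0-\tfrac12\kappa_j+\sum_l\big[\nabla\beta_l\log|z-w_l|+\beta_lD(z,w_l)\big].\tag{15}$$

The last sum is $O(U)$ by (13). Since $v'$ integrates to zero, $\nabla\log r_0=O(1)$, and so $|v'|\le C(1+U)$.

Call the shorter arc $I$ between $z_{\omega(i)}$ and $z_{\omega(i+1)}$ a *step*, and write $D(I)$ for the value of $D$ at its ends. By (13), the middle factor of (5) contributes $O(1)$ to $\mathcal S$. Thus

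$$\mathcal S=\sum_j\kappa_j+2\sum_jv'(z_j)-2\sum_ID(I)+O(1).\tag{16}$$

This is $O(n\Lambda)$, so by (10) we may work on $\mathcal G$.

*The contribution of one step.* Let $t_I$ be the least $T_k$ among the gaps in $I$, so that $2\pi e^{-t_I}\le|I|\le2\pi ne^{-t_I}$. For a function $f$, let $[f]_I$ be the sum of its values at the ends of $I$, minus twice its average over $I$. By (11) and (14), $D(I)$ differs from the average of $v'$ over $I$ by $O(L^2|I|^2)$. So (16) becomes

$$\mathcal S=\sum_j\kappa_j+\sum_I\big([v']_I+O(L^2|I|^2)\big)+O(L^2).$$

Call $l$ *near* if $w_l$ is within $n^3e^{-t_I}$ of $I$, and *far* otherwise. Put $\delta_I=L/(1+t_I)$. By (8) and (a), the near indices have total mass $O(\delta_I)$, and both $1/n$ and $|I|^2$ are $O(\delta_I)$. We take the nonconstant terms of (15) in turn.

The term $\kappa_j$ jumps by $O(\beta_l)$ at $w_l$, so it contributes $O(\delta_I)$.

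By (11) and (14), $[D(\cdot,w_l)]_I=O(L^2)$ for near $l$. For far $l$, the derivative of $D(\cdot,w_l)$ on $I$ is $O((|v'|+L^2)/|z-w_l|)$, which gives $O(L^2/n)$. These terms contribute $O(L^2\delta_I)$ in all.

For the logarithms, let $t_{jl}$ be the least $T_k$ among the gaps which overlap the shorter arc from $z_j$ to $w_l$. By (b), $\log|z_j-w_l|=-t_{jl}+O(L)$. Consequently,

$$\big[\log|\cdot-w_l|\big]_I=-\sum_{z_j\text{ an end of }I}(t_{jl}-t_I)^++\begin{cases}O(L),&l\text{ near},\\O(1/n),&l\text{ far}.\end{cases}$$

Indeed, for near $l$ the average over $I$ is $-t_I+O(L)$, and $t_{jl}\ge t_I-CL$. For far $l$ we have $t_{jl}\le t_I$.

Writing $W_l$ for the sum of $(t_{jl}-t_I)^+$ over all steps $I$ and their ends $z_j$, we have shown that

$$\mathcal S=\sum_l(\kappa_l-W_l\nabla\beta_l)+O(L^3)\Big(1+\sum_I\frac1{1+t_I}\Big).\tag{17}$$

*Comparing $W_l$ with $2T_l$.* Put $V(s)=\#\{I:t_I\le s\}$ and $s_0=L^3$. For $s\ge s_0$, deleting the gaps with $T_k\le s$ leaves $G(s)\ge2$ *clusters*, each of length at most $2\pi ne^{-s}$. Exactly $V(s)$ steps join different clusters. Call the number of these steps having an end in a given cluster its *degree*. Now

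$$W_l=\int_0^\infty\#\{(I,z_j):z_j\text{ is an end of }I,\ t_I\le s<t_{jl}\}\,ds.$$

For $s\ge s_0$, the integrand is the degree of the cluster containing gap $l$ if $s<T_l$, and is zero otherwise. For $s<s_0$, it is at most $2V(s_0)$.

The steps form a path through all the clusters. So every degree is at least two, except for at most two clusters of degree one. Hence $\sum|\text{degree}-2|\le2(V-G+2)$, and (8) gives

$$\sum_l\beta_l|W_l-2T_l|\le Cs_0\big(1+V(s_0)\big)+CL\int_{s_0}^{CnL}\frac{V(s)-G(s)+2}{s}\,ds.\tag{18}$$

*The order of the visits.* For all $s\ge0$ we have $V(s)\ge G(s)-1$. We bound the excess

$$\mathcal E(s)=\int_0^s(V-G+1)\,dt$$

by a Peierls argument. Let $\bar P$ and $\bar E$ refer to conditioning on everything except $\omega$. By (5), $\bar P(\omega)$ is proportional to $Q$, up to a factor bounded above and below.

Fix $s\ge s_0$ and an order $\omega$ with $V(s)=k$. Cut it at the $k$ steps which join different clusters. Rearrange the resulting $k+1$ blocks into an order $\omega^*$ which visits the clusters one after another around the circle, omitting the longest gap. Each of the other $G(s)-1$ deleted gaps $l$ is then bridged by one new step, of length at most $2\pi ne^{-T_l}$. The remaining new steps have length at most $2\pi ne^{-s}$. Each old step had chord length at least $4e^{-t_I}$.

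The longest gap has $T_l\le L$, and

$$\sum_{t_I\le s}t_I=ks-\int_0^sV\,dt,\qquad\sum_{T_l\le s}T_l=G(s)s-\int_0^sG\,dt.$$

It follows that $Q(\omega)\le n^{4k+2}e^{-2\mathcal E(s)}Q(\omega^*)$. At most $n^{2k}$ orders with $V(s)=k$ lead to the same $\omega^*$. Summing over $k$, we get

$$\bar P\big(\mathcal E(s)>4L(V(s)+1)+y\big)\le Ce^{-2y},$$

and so $\bar E\mathcal E(s)\le CL(1+\bar EV(s))$.

Since $V$ and $G$ are increasing, $\mathcal E(2s)\ge s(V(s)-G(2s))$. With (d), this gives $\bar EV(s)\le Cs+\frac14\bar EV(2s)$ for $s\ge s_0$. We iterate, using $V\le n$, and conclude that

$$\bar EV(s)\le Cs,\qquad\bar E\mathcal E(s)\le CLs\qquad(s\ge s_0).$$

The range $[s_0,CnL]$ is covered by $O(L)$ dyadic intervals. So the error in (17) and the right-hand side of (18) both have conditional mean $O(L^C)$. The lemma now follows from (7). □

The next step is to average over the contact points, which are not observed. Put $e_l^*=\max(e_{l-1},e_{l+1})$ and

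$$\chi_l=\mathbf 1\{e_l\le e_l^*\}-\min(e_l,e_l^*).$$

LEMMA 3. *Both $\nabla\ell_n-\sum_l\kappa_l\chi_l$ and $E_\nu[\mathcal S\mid\text{data}]-\nabla\ell_n$ are $O(n^{1/4})$ in $L^1(\nu)$.*

PROOF. Let $d_l=\min(|w_{l-1}w_l|,|w_lw_{l+1}|)$, and define

$$J_l=\mathbf 1\{g_l<d_l/n\},\qquad Y_l=\log^+\frac{d_l}{ng_l}.$$

By (12) and Lemma 1, on $\mathcal G$ we have

$$T_l=M_l+Y_l+O(L^2),\qquad2\beta_lM_l=\min(e_l,e_l^*)+O(L^3/n).\tag{19}$$

The event that two of $e_{l-1},e_l,e_{l+1}$ are within $Cn^{-3/4}$ of each other has measure $O(n^{-3/4})$. On the rest of $\mathcal G$, $J_l$ indicates that the sequence $e$ has a local maximum at $l$, and $N_l$ indicates that it has a local minimum there. Local maxima and minima alternate, and $\kappa$ has bounded variation. So the sums of $\kappa_l$ over these two sets differ by $O(1)$.

Together with (7) and (10), this shows that the three sums

$$\nabla\ell_n=\sum_l\kappa_l\Big(1-N_l-\frac{4\lambda_lM_l}n\Big),\qquad\sum_l\kappa_l(1-J_l-2\beta_lM_l),\qquad\sum_l\kappa_l\chi_l$$

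differ by $O(n^{1/4})$ in $L^1(\nu)$. By Lemma 2 and (19), it remains to prove that

$$E_\nu[J_l-2\beta_lY_l\mid\text{data}]=O(1/n).\tag{20}$$

Condition also on $\omega$ and on all contact points except the $l$th and $(l+1)$st. Let $x$ and $y$ be the arc distances of $z_l$ and $z_{l+1}$ from $w_l$, so that $g_l=x+y$. All the other points $z_j,w_k$ are at arc distance at least $d_l$ from $w_l$. By (3) and (5), the conditional density of $(x,y)$ on $\{g_l<d_l/2\}$ is proportional to

$$(xy)^{\beta_l}(x+y)^{-2\iota}\exp\big(O(g_l/d_l)\big),$$

where $\iota=1$ if $l$ and $l+1$ are consecutive in $\omega$, and $\iota=0$ otherwise.

If $\iota=1$, the density of $g_l$ on $\{J_l=1\}$ is proportional to $g^{2\beta_l-1}(1+O(1/n))$. Given $J_l=1$, the mean of $2\beta_lY_l$ is then $1+O(1/n)$. If $\iota=0$, the density of $g_l$ on $(0,d_l/2)$ is comparable to a multiple of $g^{2\beta_l+1}$. Then $J_l$ and $Y_l$ both have mean $O(n^{-2})$. In either case (20) holds. □

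PROOF OF THEOREM 1. Write $\vartheta_0$ for the true parameter and put $\vartheta_n=\vartheta_0+a_n/\sqrt n$.

*Passing to fixed $\sigma$.* By the equivalence in Theorem 2, the law of $(K,S)$ under $P_{\sigma^2\mathrm{Id}}$ has a density $\gamma$ with respect to its distribution under $\mu$. For general $\vartheta$, the corresponding density with respect to $\mu_\vartheta$ is $\gamma(\Sigma_\vartheta^{-1/2}(K,S))$.

Given $\delta>0$, approximate $\gamma$ to within $\delta$ in $L^1(\mu)$ by a bounded function $\bar\gamma\ge0$ which is Lipschitz for the Hausdorff metric. We may take it to vanish unless $K$ lies in a fixed disc and contains discs of a fixed radius about $0$ and $S$. Put

$$\gamma_n=\bar\gamma\big(\Sigma_{\vartheta_0}^{-1/2}(K_n,S)\big).$$

This is a function of the data, and it vanishes off $\mathcal A$ if $\varepsilon$ is small. Since $K_n\to K$ uniformly for bounded $K$, we have, in total variation,

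$$\limsup_n\|P^n_\vartheta-\gamma_n\mu_\vartheta\|\le\delta\qquad(\vartheta=\vartheta_0\text{ or }\vartheta_n).\tag{21}$$

As $\delta$ is arbitrary, a statistic that is tight, or tends to zero, under $\nu$ for every $\varepsilon$ does the same under $P^n_\vartheta$.

For independent exponentials, the $\chi_l$ are 2-dependent with mean zero. Also, $E\min(e_l,e_l^*)=2/3$ and $E\min(e_{l-1},e_l)=1/2$. For $n\ge5$,

$$\frac1n\sum_j\lambda_j^{-1}(4u_ju_j^T-\mathrm{Id})=\Sigma_\vartheta.$$

Combine these facts with Lemmas 1 and 3, (12), (19) and Chebyshev's inequality. Under $P^n_\vartheta$, for $\vartheta=\vartheta_0$ or $\vartheta_n$, we obtain

$$\tilde\Sigma=\Sigma_\vartheta+O_P(n^{-1/2}),\qquad\nabla\ell_n(\vartheta)=O_P(\sqrt n),\qquad\tfrac1n\nabla^2\ell_n(\vartheta)\xrightarrow{P}-\mathcal I(\vartheta_0).\tag{22}$$

The third derivatives of $\ell_n$ are locally uniformly $O_P(n)$. Under both laws, therefore, $Z_n$ is tight and

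$$\ell_n(\vartheta_n)-\ell_n(\vartheta_0)=a\cdot Z_n-\tfrac12a\cdot\mathcal I(\vartheta_0)a+o_P(1).\tag{23}$$

*The likelihood ratio.* Let $\mathcal F_b$ be the event that $|\ell_n(\vartheta)-\ell_n(\vartheta_0)|\le b$ along the segment from $\vartheta_0$ to $\vartheta_n$. Under both laws, its probability is close to one when $b$ and $n$ are large.

Let $p_\vartheta$ be the density of the data under $\mu_\vartheta$. It is the integral of the enlarged density over a set which does not depend on $\vartheta$. Lemma 2 and Fubini's theorem justify differentiating along the segment on $\mathcal A$, with $\nabla p_\vartheta=p_\vartheta E_\nu[\mathcal S\mid\text{data}]$. Lemma 3 then gives

$$\int_{\mathcal A\cap\mathcal F_b}\big|e^{\ell_n(\vartheta_0)-\ell_n(\vartheta_n)}p_{\vartheta_n}-p_{\vartheta_0}\big|\le Ce^bn^{1/4}|\vartheta_n-\vartheta_0|\to0.$$

Multiply the integrand by $\gamma_n$, apply (21), and let $\delta\to0$. For every $b$, we find that

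$$\int_{\mathcal F_b}\big|e^{\ell_n(\vartheta_0)-\ell_n(\vartheta_n)}\,dP^n_{\vartheta_n}-dP^n_{\vartheta_0}\big|\to0.$$

The two sequences of laws are thus mutually contiguous, and (23) is their log likelihood ratio up to $o_P(1)$.

By Le Cam's first lemma, any subsequential limit $Z$ of $Z_n$ under $P^n_{\vartheta_0}$ satisfies $Ee^{a\cdot Z}=e^{a\cdot\mathcal I(\vartheta_0)a/2}$ for every $a$. So $Z_n\Rightarrow N(0,\mathcal I(\vartheta_0))$. Finally, $\tilde\vartheta$ is $\sqrt n$-consistent by (22), and a Taylor expansion of $\nabla\ell_n$ in (2) gives the stated expansion of $\hat\vartheta$. □

**5. Conclusions.** In the Brownian model, one day's highs and lows of $m$ equally spaced portfolios determine the correlation with an error of order $m^{-1/2}$, and the estimator (2) achieves the best asymptotic constant. No number of portfolios determines the overall volatility. The information about correlation lies in the orders of magnitude of the short sides of the circumscribed polygon.

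This also marks the limits of the result. Those sides are exponentially small in $m$, so continuous monitoring and exact prices are essential as $m\to\infty$. We make no claim about the performance of (2) for small $m$ or on market data. With a positive tick size, one would expect the useful number of portfolios to grow only like the logarithm of its reciprocal, but we have not proved this.
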